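# Sharp Sparsity Thresholds for Differential Parameter Inference in Exponential Families using Balanced Time Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on one coordinate of the time derivative of an exponential family parameter, from $n$ observations and $k$ features of which $s$ have changing coefficients. For linear parameter paths, Williams et al. (2025) obtained a Gaussian approximation bound of order $s_\omega^{3/2}s\log k/\sqrt n$, where $s_\omega$ is the sparsity of an inverse Hessian column. We construct an estimator that is asymptotically normal whenever $s\log(k\vee n)=o(\sqrt n)$, however dense that column is. For nonlinear paths of Hölder smoothness $\beta>1$ and sub-exponential features, the same construction gives intervals of the low-dimensional order of length whenever $s\log(k\vee n)=o(n^{\beta/(2\beta-1)})$, which is beyond the square-root barrier. Lower bounds in an Ising model show that both thresholds are sharp.

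## 1 Introduction

A system with many interacting parts may drift in only a few of them. Its natural parameter $\theta(t)$ is then dense, while the differential parameter $\partial_t\theta(t)$ is sparse.

Williams, Wang, Ying, Liu and Kolar (2025) estimate the differential parameter directly by time score matching. Their main theorem is a Gaussian approximation bound (GAB) for a debiased lasso. It covers linear paths, and its rate deteriorates with the sparsity $s_\omega$ of an inverse Hessian column. They list this dependence as a limitation, and nothing forces $s_\omega$ to be small when $\theta(t)$ is dense.

We remove the dependence on $s_\omega$ and treat nonparametric paths. Write $\ell=\log(k\vee n)$. The conditions for Gaussian inference at the low-dimensional rate are as follows.

| Path and features | Condition | Reference |
|---|---|---|
| linear, bounded | $s_\omega^{3/2}s\log k=o(\sqrt n)$ | Williams et al. (2025) |
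| linear, bounded | $s\ell=o(\sqrt n)$ | Theorem 6.5 |
| linear, sub-exponential | $s\ell=o(\sqrt n)$ | Theorem 6.6 |
| $\beta$-Hölder, sub-exponential | $s\ell=o(n^{\beta/(2\beta-1)})$ | Corollary 6.7 |

Theorem 6.8 shows that the last three conditions cannot be weakened, logarithms included. It also identifies the minimax interval length for Hölder paths as
$$n^{-\frac{\beta-1}{2\beta+1}}+(s\ell/n)^{\frac{2\beta-1}{2\beta+1}}.$$

## 2 Background

### 2.1 Time-varying Exponential Families

We observe independent pairs $(t_i,x_i)$, $i\le n$. The time $t$ is uniform on $[0,1]$, and $x$ given $t$ has law
$$q_t(dx)\propto\exp\langle\theta(t),f(x)\rangle\,\nu(dx),\qquad f(x)\in\mathbb R^k .$$
The base measure $\nu$ need not be known. Let $\mu(t)$ and $V(t)$ be the mean and covariance of $f$ under $q_t$. Throughout, the coordinates of $\theta$ outside an unknown set $S$ are constant in time, and $s\ge\max(1,|S|)$.

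### 2.2 Time Score Matching

Time score matching (Choi et al., 2022) fits $\partial_t\log q_t$ by least squares after an integration by parts. Williams et al. (2025) combine it with the identity
$$\partial_t\log q_t(x)=\langle\partial_t\theta(t),f(x)-\mu(t)\rangle .$$
Their estimator SparTSM+ adds a Newton step to an $\ell_1$-penalized fit. The method estimates $\mu$, but their proofs use the true $\mu$. Our bounds include the error from estimating it.

## 3 Formulation and Motivation

### 3.1 Two Windows

Fix a coordinate $j$ and a time $t_0\in[0,1]$. Take two nested subintervals of $[0,1]$ containing $t_0$, of lengths $h\le H$. Map the larger one affinely onto $u\in[0,1]$. The smaller one becomes an interval $J$ of length $\eta=h/H$, and $t_0$ becomes $u_0\in J$. We regard $q,\mu,V$ as functions of $u$ and put
$$\alpha(u)=H\,\partial_t\theta(t),\qquad Z(u,x)=\langle\alpha(u),f(x)-\mu(u)\rangle .$$
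Integrals without limits are over $u\in[0,1]$.

Fix an integer $m\ge1$. Let $g$ be zero outside $J$. On $J$, let it be the unique polynomial of degree at most $m+1$ that vanishes at both endpoints and satisfies $\int gP=P(u_0)$ for all polynomials $P$ of degree below $m$. Scaling and $\int g=1$ give
$$|g|\le C\eta^{-1},\qquad |g'|\le C\eta^{-2},\qquad \int g'^2\ge\eta^{-3}.\tag{1}$$
When $m=\eta=1$, $g$ equals $g_0(u):=6u(1-u)$.

We estimate $\psi=H^{-1}\int g\,\alpha_j$. For a linear path, $\psi=\partial_t\theta_j(t_0)$ exactly.

### 3.2 Conditioning on the Observations, not on the Times

Let $\pi(u\mid x)$ be the conditional density of $u$ given $x$. Since $u$ is uniform, Bayes' rule gives $\partial_u\log\pi=Z$. Integration by parts then gives
$$\mathbb E[\partial_uW+WZ\mid x]=0\tag{2}$$
for every $W(u,x)$ that is Lipschitz in $u$ and vanishes at $u=0,1$.

We can therefore choose debiasing weights as an arbitrary function of all the $x_i$ and use the times as the noise. The weights do not have to estimate an inverse Hessian. They can also be computed on the wide window, although the kernel $g$ lives on the narrow one.

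## 4 Estimator of Differential Parameters

Split the observations in the wide window by index into folds $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of equal size $N$, discarding at most two. Write $\mathbb P_N$ for an average over a fold, $\|y\|_{N,p}=(\mathbb P_N|y|^p)^{1/p}$, and
$$\lambda=\sqrt{\ell/N},\qquad \rho=\sqrt s\,\lambda .$$

### 4.1 Sample Approximation of the Score Model

Let $\phi_0,\phi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\phi=(\phi_0,\dots,\phi_{m-1})^\top$. On $\mathcal D_1$, compute
$$\hat\mu(u)=\mathbb P_Nf+\sum_{r=1}^D\phi_r(u)\,\mathbb P_N[\phi_r\cdot(f-\mathbb P_Nf)].\tag{3}$$
For $A\in\mathbb R^{k\times m}$, define a score model and a probability density on $[0,1]$ by
$$Z_A(u,x)=\langle A\phi(u),f(x)-\hat\mu(u)\rangle,\qquad \pi_A(u\mid x)\propto\exp\int_0^uZ_A(u',x)\,du' .$$
Normalizing $\pi_A$ takes only a one-dimensional integral.

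### 4.2 Objective Function

By (2), the score matching objective may carry weights $w_i$ that depend on the $x$'s:
$$\hat{\mathcal L}(A)=\mathbb P_N\Big[w\big\{\tfrac12g_0Z_A^2+\partial_u(g_0Z_A)\big\}\Big].$$

## 5 High-dimensional Estimation and Debiasing

**Algorithm 1 (balanced time score matching).**

1. Compute $\hat\mu$ by (3).
2. On $\mathcal D_3$, let $v\in\mathbb R^N$ minimize $\|v\|_{N,2}$ subject to
$$|\mathbb P_Nv|\le C_2\lambda,\qquad\|\mathbb P_N[vf]-e_j\|_\infty\le C_2\lambda,\qquad\|v\|_{N,\kappa}\le\tau.\tag{4}$$
3. Let the pilot $\hat A$ minimize $\hat{\mathcal L}(A)+C_1\lambda\|A\|_1$, and put $\hat\alpha=\hat A\phi$. For bounded features, use $\mathcal D_3$ and $w_i=1+|v_i|$. For sub-exponential features, use $\mathcal D_2$ and $w_i=1$.
4. On $\mathcal D_3$, define
$$T_i(A)=\frac{v_i\,g'(u_i)}{\pi_A(u_i\mid x_i)},\qquad\Psi(A)=\int g\,(A\phi)_j-\mathbb P_NT(A).$$
5. Return $\tilde\psi=\Psi(\hat A)/H$ and $\widehat{\rm se}=\|T(\hat A)\|_{N,2}/(H\sqrt N)$.

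Both optimization problems are convex. If a step is undefined or $\widehat{\rm se}=0$, return $(0,1)$.

## 6 Theoretical Analysis

Fix $K\ge1$. Further notation is in Appendix A.

**Assumption 6.1 (bounded features, linear path).** The derivative $\partial_t\theta$ is constant, $\|f\|_\infty\le K$, and $|\partial_t\log q_t(x)|\le K$. The Hessian $\bar V=\int_0^1g_0(t)V(t)\,dt$ is invertible, and
$$y^\top\bar Vy\ge\|y\|_2^2/K\quad\text{whenever }\|y_{S^c}\|_1\le3\|y_S\|_1 .$$
The column $\omega=\bar V^{-1}e_j$ satisfies $\omega_j\le K$.

This is the setting of Williams et al. (2025), with the restricted eigenvalue condition stated for the population. The bound on the time score makes explicit their treatment of the gradient envelope as a fixed constant.

**Assumption 6.2 (sub-exponential features).** For all $t$, $y\in\mathbb R^k$ and $p\ge1$,
$$\|\langle y,f-\mu(t)\rangle\|_{L^p(q_t)}\le Kp\|y\|_2,\qquad V(t)\succeq I/K,\qquad\|\mu(t)\|_\infty\le K .$$
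Moreover, $\ell^8\le n$ and $s\ell\le c_0n$.

By Gaussian hypercontractivity, the displayed conditions hold for centered Gaussian graphical models whose spectra stay in a compact subset of $(0,\infty)$. Such models do not have bounded features.

**Assumption 6.3 (Hölder path).** For some $\beta>1$ and $m=\lceil\beta\rceil-1$,
$$\|\theta^{(r)}(t)\|_2\le K\ \ (1\le r\le m),\qquad\|\theta^{(m)}(t)-\theta^{(m)}(t')\|_2\le K|t-t'|^{\beta-m}.$$

We consider three settings:

- **BL** (bounded, linear): Assumption 6.1.
- **SL** (sub-exponential, linear): Assumption 6.2, with $\partial_t\theta$ constant and $\|\partial_t\theta\|_2\le K$.
- **SH** (sub-exponential, Hölder): Assumptions 6.2 and 6.3.

They are tuned as follows.

| | $H$ | $h$ | $m$ | $D$ | $\kappa$ | $\tau$ |
|---|---|---|---|---|---|---|
| BL | $1$ | $1$ | $1$ | $\lceil C_0\log n\rceil$ | $\infty$ | see Theorem 6.5 |
| SL | $H_0$ | $H_0$ | $1$ | $\lceil C_0\log n\rceil$ | $4$ | $C_3$ |
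| SH | $(s\ell/n)^{1/(2\beta+1)}$ | any in $[1/n,H]$ | $\lceil\beta\rceil-1$ | $m$ | $4$ | $C_3$ |

The constants $C_0,\dots,C_3$ are sufficiently large, and $H_0$ and then $c_0$ are sufficiently small. These and all constants $c,C>0$ depend only on $K$ and $\beta$.

### 6.1 Finite-sample Estimation Error of the Pilot

**Theorem 6.4.** In SL and SH, and in BL when $s\ell\le\sqrt n$, with probability at least $1-C/(nH)$,
$$\sup_u\|\hat\alpha(u)-\alpha(u)\|_2\le C\rho,\qquad\sup_u\|\hat\alpha(u)-\alpha(u)\|_1\le Cs\lambda .$$
In BL, on the same event,
$$\frac1N\sum_{i\in\mathcal D_3}(1+|v_i|)\sup_u\langle\hat\alpha-\alpha,f(x_i)-\hat\mu(u)\rangle^2\le C\rho^2.\tag{5}$$

See Appendix D for the proof.

**Remarks.** Inequality (5) is the reason for weighting the pilot. It controls the second-order error of the debiasing step using only the second moment of $v$.

### 6.2 Finite-sample Gaussian Approximation Bounds

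Let $d_{\rm K}=\sup_z\big|\mathbb P\{(\tilde\psi-\psi)/\widehat{\rm se}\le z\}-\Phi(z)\big|$.

**Theorem 6.5 (GAB, bounded features).** In BL, let $\Omega=\sup_{t,x}|\langle\omega,f(x)-\mu(t)\rangle|$, so that $\Omega\le2K\|\omega\|_1$. For any $\tau\ge1\vee\min(2\Omega,\sqrt{n/\ell})$,
$$d_{\rm K}\le C\,\frac{s\ell+\tau}{\sqrt n}.$$
The same quantity bounds the probability that $\sqrt n\,\widehat{\rm se}\notin[c,C]$. In particular, the choice $\tau=1\vee\sqrt{n/\ell}$ requires no knowledge of $\omega$ and gives
$$d_{\rm K}\le C\big(s\ell/\sqrt n+\ell^{-1/2}\big).$$

**Theorem 6.6 (GAB, sub-exponential features).** In SL and SH,
$$d_{\rm K}\le C\Big(\sqrt{nh^3}\,\frac{s\ell}{nH^2}+\frac1{\sqrt{nh}}\Big).$$
The same quantity bounds the probability that $\sqrt{nh^3}\,\widehat{\rm se}\notin[c,C]$. In SL, the bound is $Cs\ell/\sqrt n$.

**Corollary 6.7.** In SH with $h=n^{-1/(2\beta+1)}$,
$$d_{\rm K}\le C\Big(\frac{s\ell}{n^{\beta/(2\beta-1)}}\Big)^{\frac{2\beta-1}{2\beta+1}}.$$
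For fixed $a\in(0,1)$, the interval
$$\tilde\psi\pm\Big\{\Phi^{-1}(1-a/2)\,\widehat{\rm se}+Kh^{\beta-1}\int|g|\Big\}$$
covers $\partial_t\theta_j(t_0)$ with probability at least $1-a-2d_{\rm K}$. If $s\ell=o(n^{\beta/(2\beta-1)})$, its length is $O_P(n^{-(\beta-1)/(2\beta+1)})$.

See Appendix E for the proofs.

**Remarks.** Williams et al. (2025) also impose a restricted eigenvalue condition on the support of $\omega$. Its population form gives $\omega_j=\omega^\top\bar V\omega\ge c\|\omega\|_2^2$, and hence $\omega_j\le C$ and $\Omega\le C\sqrt{s_\omega}$. Under that condition, Theorem 6.5 replaces their $s_\omega^{3/2}s\log k/\sqrt n$ by $(s\ell+\sqrt{s_\omega})/\sqrt n$. Without it, normality still holds for $s\ell=o(\sqrt n)$.

A linear-path bound applied to the $nh$ observations nearest $t_0$ would require $s\ell=o(\sqrt{nh})$. For $\beta=2$, that threshold is $n^{2/5}$, whereas Corollary 6.7 reaches $n^{2/3}$.

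### 6.3 Lower Bounds

Put $R_n=n^{-1/2}+s\ell/n$ in SL, and
$$R_n=n^{-\frac{\beta-1}{2\beta+1}}+(s\ell/n)^{\frac{2\beta-1}{2\beta+1}}\quad\text{in SH}.$$

**Theorem 6.8.** Fix $\gamma\in(0,1/2)$, on which constants may now also depend. Let $k\ge n$ and $s\le k^\gamma$, let $K$ exceed an absolute constant, and let $n$ be large. There is an Ising family with $k$ features, and a coordinate $j$, for which the following hold. In each setting, $\mathcal P$ denotes all paths in this family that satisfy its assumptions.

(a) In SL and SH,
$$\inf_{\rm CI}\sup_{\mathcal P}\mathbb E|{\rm CI}|\asymp R_n,$$
where the infimum is over intervals covering $\partial_t\theta_j(t_0)$ with probability at least $0.95$ throughout $\mathcal P$. The upper bound holds in every exponential family.

(b) In BL and SL, suppose $3\le s\le\sqrt n/\ell$ and fix $L>0$. For large $n$, every estimator with a positive standard error ${\rm se}$ satisfies
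$$\sup_{\mathcal P}\big\{d_{\rm K}+\mathbb P({\rm se}>L/\sqrt n)\big\}\ge c_L\frac{s\ell}{\sqrt n}-Ck^{-(1-2\gamma)/4},$$
where $d_{\rm K}$ refers to that estimator and $c_L>0$ also depends on $L$.

See Appendix F for the proof.

## 7 Related Works

### 7.1 Inference on Parameter Changes

Kim, Liu and Kolar (2021) treat two time points, with an exactly or approximately sparse inverse Hessian column. Hellstern, Kim and Shojaie (2026) likewise estimate a sparse column for spectral differential networks. For a linear path, the law of $t$ given $x$ follows the semiparametric generalized linear model of Ning, Zhao and Liu (2017), whose inference uses a sparse projection vector. Xia, Nan and Li (2023) avoid such sparsity in generalized linear models with fewer covariates than observations.

Program (4) adapts those of Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018) for linear outcome models. Dividing by $\pi_A$ is an analogue of the link-specific weighting of Guo et al. (2021) and Cai, Guo and Ma (2023) for binary outcomes. Those two papers assume sub-Gaussian designs, and the intervals of the latter are optimal up to a logarithmic factor. Theorem 6.5 needs no such tail condition on linear combinations of features. Fitting a lasso with weights taken from the correction step has a precedent in Tan (2020).

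### 7.2 Inference in Time-varying Models

Lu, Kolar and Liu (2018) and Bodelet et al. (2026) give local inference for a time-varying parameter that is itself sparse. In additive regression, Gregory, Mammen and Wahl (2021) smooth in two stages, and Guo, Yuan and Zhang (2019) observe that inference on a derivative can tolerate weaker sparsity than root-$n$ inference. Our lower bound localizes in time the sparse mixture argument of Ren et al. (2015) and Cai and Guo (2017).

## 8 Limitations and Future Works

The rates are sharp, but the constants are not, because the method splits the sample and SL uses only a fixed fraction of the time range. Tuning depends on $K$, and in SH also on $\beta$ and the sparsity bound $s$. The lower bounds require $s\le k^\gamma$, and we do not claim that the term $\tau/\sqrt n$ is optimal. Hölder paths with merely bounded features, and changing sets $S$, remain open. We report no experiments.

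## A Notations and Tools

Matrix norms are entrywise. "With high probability" (w.h.p.) means with probability at least $1-C/N$. By enlarging $C$, we may assume that $n$ is large and, in BL, that $s\ell\le\sqrt n$.

By Chebyshev's inequality, the wide window contains between $nH/2$ and $2nH$ observations with probability at least $1-4/(nH)$. We condition on their indices. The rescaled pairs are then i.i.d. with $u$ uniform, and $N\asymp nH$. The tuning has these consequences:

- In every setting, $\rho$ is smaller than any prescribed constant, $\lambda\le Cn^{-1/4}$, and $D^3\lambda\le C$.
- In BL, $s\lambda\le C\ell^{-1/2}$ is small and $D\rho\le C$.
- In SL and SH, $H\le H_0$, $N\ge cn^{2/3}$ and $\ell^2\lambda\le C$.
- In SH, $\rho\asymp H^\beta$.

Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal D_1$, $\mathcal D_2$ and the $x_i$ in $\mathcal D_3$. Both $\hat\mu$ and $v$ are $\mathcal G$-measurable. Given $\mathcal G$, the times in $\mathcal D_3$ are independent with densities $\pi(\cdot\mid x_i)$.

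**(T1)** For independent centered variables and $p\ge2$, Pinelis (1994, Theorem 4.1) gives
$$\Big\|\sum Y_i\Big\|_{L^p}\le C\sqrt p\Big(\sum\mathbb EY_i^2\Big)^{1/2}+Cp\,\big\|\max_i|Y_i|\big\|_{L^p}.$$
Let $p\ge2\ell$ be a constant multiple of $\ell$. Consider at most $e^p$ functions $Y$ of one observation, each with $\|Y\|_{L^2}\le C$ and $\|Y\|_{L^p}\le C/\lambda$. Since $N^{1/p}\le e$, the maximum of $|(\mathbb P_N-\mathbb E)Y|$ over these functions has $L^p$ norm at most $C\lambda$. It is therefore at most $C\lambda$ w.h.p.

**(T2)** If $\|Y\|_{L^{2p}}\le a$, then $\|Y\|_{N,p}\le2a$ w.h.p., by Chebyshev's inequality.

**(T3)** Suppose $w$ is $\mathcal G$-measurable and $\|w\|_{N,2}\le C$. Consider at most $k^2$ averages of conditionally independent terms bounded by $C|w_i|$. By Hoeffding's inequality, w.h.p. all of them are within $C\lambda$ of their conditional means.

**(T4)** For independent centered $X_i$, let $\Lambda=\sum\mathbb E|X_i|^3/(\sum\mathbb EX_i^2)^{3/2}$. Then $\sum X_i/(\sum X_i^2)^{1/2}$ is within Kolmogorov distance $C\Lambda$ of $N(0,1)$ (Bentkus, Bloznelis and Götze, 1996). The inequality $\mathbb E|\sum Y_i|^{3/2}\le2\sum\mathbb E|Y_i|^{3/2}$ of von Bahr and Esseen (1965), applied to $Y_i=X_i^2-\mathbb EX_i^2$, also gives
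$$\mathbb P\Big(\Big|\sum X_i^2\Big/\sum\mathbb EX_i^2-1\Big|>\tfrac12\Big)\le C\Lambda .$$

## B Estimation of the Mean Curve

For linear paths, put $A^*=\alpha$. In SH, let $A^*\phi$ be the Taylor polynomial of $\alpha$ of degree $m-1$ at $0$. The rows of $A^*$ vanish outside $S$. In SL and SH,
$$\|A^*\|_2\le C,\qquad\sup_u\|\alpha-A^*\phi\|_2\le C\rho,\qquad\sup_u\|\alpha-A^*\phi\|_1\le Cs\lambda.\tag{6}$$

Let $\Pi$ be the $L^2[0,1]$ projection onto polynomials of degree at most $D$. Write
$$\delta=\hat\mu-\mu=\xi+\zeta,\qquad\xi=\hat\mu-\Pi\mu,\qquad\zeta=\Pi\mu-\mu .$$
Let $\mathcal Y$ consist of $e_1,\dots,e_k$ and the columns of $A^*$. Let $\|\cdot\|_\circ$ be the $L^2[0,1]$ norm for linear paths and the supremum norm in SH.

**Lemma B.1.** W.h.p., for all $y\in\mathcal Y$ and $l\le k$:

1. $\|\langle y,\xi\rangle\|_\circ\le C\lambda$ and $\sup_u|\langle y,\xi\rangle|\le CD\lambda$.
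2. $\sup_u|\langle y,\zeta\rangle|\le\lambda$ in BL, and $\sup_u\|\zeta\|_2\le C\rho$ in SL and SH.
3. $|\hat\mu_l|$, $|\hat\mu_l'|$ and $|\langle y,\delta\rangle|$ are bounded by $C$ on $[0,1]$.

*Proof.* A polynomial $P$ of degree at most $r$ satisfies
$$\sup|P|\le(r+1)\|P\|_{L^2},\qquad\sup|P'|\le2r^2\sup|P|.\tag{7}$$
The first bound follows from $\phi_i^2\le2i+1$. The second is Markov's inequality for polynomials.

*Part 1.* With $F=f-\int\mu$, formula (3) gives
$$\xi(u)=\sum_{r=0}^D\phi_r(u)(\mathbb P_N-\mathbb E)[\phi_rF]-(\mathbb P_NF)\sum_{r=1}^D\phi_r(u)\,\mathbb P_N\phi_r .$$
Take a $1/2$-net, of size at most $5^{D+1}$, of the polynomials $P$ of degree at most $D$ with unit $L^2$ norm. Apply (T1) to $P(u)\langle y,F\rangle$, $P(u)$ and $\langle y,F\rangle$. Their $L^2$ norms are bounded. Their $L^p$ norms are at most $CD$ in BL and $CDp$ otherwise, and hence at most $C/\lambda$. This gives $\|\langle y,\xi\rangle\|_{L^2}\le C\lambda$. Now use (7), noting that $D$ is constant in SH.

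*Part 2, linear paths.* For $u,u+z\in[0,1]$,
$$\langle y,\mu(u+z)-\mu(u)\rangle=\frac{\mathbb E_{q_u}[\langle y,f-\mu(u)\rangle e^{zZ(u,x)}]}{\mathbb E_{q_u}e^{zZ(u,x)}} .$$
Take $y\in\mathcal Y$ in BL and any unit vector $y$ in SL. For complex $|z|\le c$, the numerator is analytic and bounded, and the denominator is within $1/2$ of one. So $\langle y,\mu-\mu(0)\rangle$ has a bounded analytic extension to a fixed neighbourhood of $[0,1]$.

By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), such a function is uniformly within $Ce^{-cr}$ of a polynomial of degree $r-1$. Its $r$th Legendre coefficient is therefore at most $Ce^{-cr}$ in absolute value. Summing with (7) gives $\sup|\langle y,\zeta\rangle|\le1/n$ for large $C_0$, and $|(\Pi\mu_l)'|\le C$.

*Part 2, SH.* Under Assumption 6.2, the cumulant of $f$ of any fixed order at least two is a multilinear form of bounded Euclidean operator norm. Its $t$-derivative is the next cumulant with the extra argument $\theta'(t)$, so it is Lipschitz in $t$.

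By the chain rule, $\partial_t^m\langle y,\mu\rangle$ is a finite sum of such forms, evaluated at $y$ and at derivatives of $\theta$ of orders $1$ to $m$. Thus $\partial_t^m\mu$ is $(\beta-m)$-Hölder in $\ell_2$ with constant $C$. On the wide window, $\mu$ is then within $CH^\beta$ of a polynomial of degree $m$. Now (7) gives $\sup\|\zeta\|_2\le CH^\beta\le C\rho$ and $|(\Pi\mu_l)'|\le C$.

*Part 3.* This follows from the above and from $|\xi_l'|\le CD^3\lambda\le C$. ∎

In SL and SH, the lemma implies, for every $B\in\mathbb R^{k\times m}$,
$$\|\langle A^*\phi,\delta\rangle\|_\circ\le C\rho,\qquad\|\langle B\phi,\delta\rangle\|_\circ\le C(\lambda\|B\|_1+\rho\|B\|_2).\tag{8}$$
From now on we condition on a fold $\mathcal D_1$ for which the lemma holds, and write $\tilde f(u,x)=f(x)-\hat\mu(u)$.

## C Balancing Weights

**Lemma C.1.** W.h.p., (4) is feasible and $\|v\|_{N,2}\le C$.

*Proof.* In every setting, put $\bar V=\int g_0V\,du$ and $\omega=\bar V^{-1}e_j$, and define
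$$v^*(x)=\mathbb E\big[g_0(u)\langle\omega,f(x)-\mu(u)\rangle\mid x\big].$$
Then $\mathbb Ev^*=0$ and $\mathbb E[v^*f]=\bar V\omega=e_j$. Jensen's inequality gives $\mathbb Ev^{*2}\le\frac32\omega^\top\bar V\omega=\frac32\omega_j\le C$.

In SL and SH, $\|\omega\|_2\le K$, so $\|v^*\|_{L^p}\le Cp$ and $\|v^*f_l\|_{L^p}\le Cp^2$. By (T1) and (T2), the vector $(v^*(x_i))_i$ is w.h.p. feasible, with $\|v^*\|_{N,4}\le C$.

In BL, let $v^\circ$ be $v^*$ clipped to $[-1/\lambda,1/\lambda]$. Then $|v^\circ|\le\min(\frac32\Omega,1/\lambda)\le\tau$. Also $\mathbb E|v^*-v^\circ|\le\lambda\mathbb Ev^{*2}\le C\lambda$. Since $f$ is bounded, clipping moves $\mathbb Ev^*$ and each $\mathbb E[v^*f_l]$ by at most $C\lambda$. Applying (T1) to $v^\circ$, $v^\circ f_l$ and $\lambda v^{\circ2}$ shows that $v^\circ$ is w.h.p. feasible, with $\|v^\circ\|_{N,2}\le C$.

In both cases the minimizer has no larger norm. ∎

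## D Proof of Theorem 6.4

The derivative of an unweighted summand of $\hat{\mathcal L}$ at $A^*$, in direction $B$, is $g_0Z_BZ_{A^*}+\partial_u(g_0Z_B)$. By (2), its mean given $x$ is
$$\mathbb E[g_0Z_B(Z_{A^*}-Z)\mid x].\tag{9}$$
We bound every point whose penalized objective is at most that of $A^*$. This also proves that a minimizer exists.

### D.1 Sub-exponential Features

*Gradient.* By (6) and (8), $\|Z_{A^*}-Z\|_{L^2}\le C\rho$ and $\|Z_B\|_{L^2}\le C(\|B\|_2+\lambda\|B\|_1)$. By Lemma B.1(3), each entry of the gradient of a summand has $L^p$ norm at most $Cp^2$. So (9) and (T1) give, w.h.p. for all $B$,
$$|\langle\nabla\hat{\mathcal L}(A^*),B\rangle|\le C_*(\lambda\|B\|_1+\rho\|B\|_2),$$
where $C_*$ does not depend on $C_1$.

*Curvature.* We use a first-moment version of the argument of Mendelson (2015). A centered variable $Y$ satisfies
$$2\,\mathbb E|Y-a|\ge\mathbb E|Y|\ge\|Y\|_{L^2}^3/\|Y\|_{L^4}^2$$
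for every constant $a$. Applying this given $u$ yields
$$\mathbb E|\sqrt{g_0}Z_B|\ge c\int\sqrt{g_0}\,\|B\phi\|_2\ge c\|B\|_2 .$$
The last step uses $\|B\phi(u)\|_2\le m\|B\|_2$ and $\int\sqrt{g_0}\,\phi\phi^\top\succ0$.

Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, with independent random signs $\varsigma_i$,
$$\Big\|\sup_{\|B\|_1\le1}\big|(\mathbb P_N-\mathbb E)|\sqrt{g_0}Z_B|\big|\Big\|_{L^p}\le4\Big\|\max_{l,r}\big|\mathbb P_N[\varsigma\sqrt{g_0}\,\phi_r\tilde f_l]\big|\Big\|_{L^p}.$$
For $p$ as in (T1), the right side is at most $C\lambda$. Hence, w.h.p. for all $B$,
$$Q(B):=\|\sqrt{g_0}Z_B\|_{N,2}\ge c\|B\|_2-C\lambda\|B\|_1 .$$

*Conclusion.* Take $C_1\ge2C_*$. If $A^*+B$ does at least as well as $A^*$, then
$$\tfrac12Q(B)^2+\tfrac12C_1\lambda\|B\|_1\le2C_1\lambda\|B_S\|_1+C_*\rho\|B\|_2\le C\rho\|B\|_2 ,$$
where $B_S$ keeps the rows in $S$. Thus $\lambda\|B\|_1\le C\rho\|B\|_2$, and $Q(B)\ge c\|B\|_2$ because $\rho$ is small. It follows that
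$$\|\hat A-A^*\|_2\le C\rho,\qquad\|\hat A-A^*\|_1\le Cs\lambda.\tag{10}$$
Together with (6), this proves the claim.

### D.2 Bounded Features

Here $|Z|\le K$, so $e^{-K}\le\pi\le e^K$ and $q_u\le e^Kq_{u'}$ for all $u,u'$. The latter implies $V(u)\preceq e^K\bar V$. Lemma C.1 gives $\|w\|_{N,2}\le C$.

Since $Z_\alpha-Z=-\langle\alpha,\delta\rangle$ has $L^2[0,1]$ norm at most $C\lambda$, (9) and (T3) give $\|\nabla\hat{\mathcal L}(\alpha)\|_\infty\le C\lambda$ w.h.p.

The Hessian is $\Sigma_w=\mathbb P_N[wg_0\tilde f\tilde f^\top]$. It dominates the unweighted Hessian $\Sigma_1$, whose mean is $\bar V+\int g_0\delta\delta^\top$. By (T1), (T3) and Lemma B.1, w.h.p.
$$\|\Sigma_1-\bar V\|_\infty\le C\lambda,\qquad\|\Sigma_w-\mathbb E[\Sigma_w\mid\mathcal G]\|_\infty\le C\lambda.\tag{11}$$

If $\alpha+\Delta$ does at least as well as $\alpha$ and $C_1$ is large, then
$$\Delta^\top\Sigma_w\Delta\le C_1\lambda(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).$$
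So $\Delta$ lies in the cone of Assumption 6.1. With $a^2=\Delta^\top\bar V\Delta$, we have $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2\le C\sqrt s\,a$, and
$$a^2\le\Delta^\top\Sigma_w\Delta+C\lambda\|\Delta\|_1^2\le C\rho a+Cs\lambda a^2 .$$
Since $s\lambda$ is small, $a\le C\rho$. Consequently $\|\Delta\|_2\le C\rho$, $\|\Delta\|_1\le Cs\lambda$ and $\Delta^\top\Sigma_w\Delta\le C\rho^2$.

It remains to prove (5). By (11),
$$e^{-K}\,\mathbb P_N\big[w\inf_u\langle\Delta,\tilde f\rangle^2\big]\le\Delta^\top\mathbb E[\Sigma_w\mid\mathcal G]\Delta\le C\rho^2+C\lambda(s\lambda)^2\le C\rho^2 .$$
Moreover,
$$|\langle\Delta,\mu'(u)\rangle|=|{\rm Cov}_{q_u}(\langle\Delta,f\rangle,Z)|\le C\rho,\qquad|\langle\Delta,\delta(u)\rangle|\le CD\rho^2\le C\rho .$$
So $u\mapsto\langle\Delta,\tilde f(u,x)\rangle$ oscillates by at most $C\rho$ for every $x$. As $\mathbb P_Nw\le C$, the infimum may be replaced by the supremum. ∎

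## E Gaussian Approximation Bounds

### E.1 A Conditional Expansion

For a $\mathcal G$-measurable matrix $A$, put
$$\Delta=A\phi-\alpha,\qquad b=\langle A\phi,\delta\rangle,\qquad\varepsilon=Z_A-Z=\langle\Delta,f-\mu\rangle-b,$$
$$G(x)=\int|\varepsilon|+\frac1\eta\int_J|\varepsilon|,\qquad M(x)=\exp\Big(G(x)+\int|Z|\Big).$$
Let $X_i=T_i(A)-\mathbb E[T_i(A)\mid\mathcal G]$ and $\sigma^2=\mathbb P_N\mathbb E[X^2\mid\mathcal G]$. Let $\Lambda$ be the ratio in (T4), computed given $\mathcal G$.

**Lemma E.1.** Suppose that $v$ satisfies (4) and that
$$\sup_u\|\Delta\|_1\le Cs\lambda,\qquad\frac1\eta\int_J|b|\le C\rho,\qquad\|vM\|_{N,2}+\|f_jM\|_{N,2}\le C,$$
$$\|vM\|_{N,3}^3\le C\tau,\qquad\|vGM\|_{N,2}\le C\rho,\qquad\|vG^2M\|_{N,1}\le C\rho^2 .$$
Then
$$|\Psi(A)-H\psi+\mathbb P_NX|\le C\rho^2,\qquad\|T(A)-X\|_{N,2}\le C\rho,\qquad\sigma^2\asymp\eta^{-3},\qquad\Lambda\le\frac{C\tau}{\sqrt{N\eta}} .$$

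*Proof.* Let $R=\pi/\pi_A$, so that $\partial_u\log R=-\varepsilon$. Two continuous densities on $[0,1]$ agree at some point. Hence $|\log R|\le G$ and $|\log\pi|\le\int|Z|$. It follows that $R,\pi_A\in[1/M,M]$ and $|R-1|\le GM$.

Integration by parts gives
$$\bar T_i:=\mathbb E[T_i\mid\mathcal G]=v_i\int g'R(u,x_i)=v_i\int g\,\varepsilon(u,x_i)R(u,x_i).$$
By (1), $|\bar T|\le C|v|GM$, which proves the second claim.

Replacing $R$ by $1$ in the last integral changes $\mathbb P_N\bar T$ by at most $C\|vG^2M\|_{N,1}\le C\rho^2$. For each fixed $u$, (4) gives
$$|\mathbb P_N[v\,\varepsilon(u,\cdot)]-\Delta_j(u)|\le C\lambda\big(\|\Delta(u)\|_1+|b(u)|\big).$$
Integrating against $g$ shows that $\mathbb P_N\bar T=\int g\Delta_j+O(\rho^2)$. This proves the first claim, since
$$\Psi(A)-H\psi=\int g\Delta_j-\mathbb P_N\bar T-\mathbb P_NX .$$

Next, $\mathbb E[T^2\mid\mathcal G]=v^2\int g'^2R/\pi_A$ lies between $v^2M^{-2}\int g'^2$ and $v^2M^2\int g'^2$. By (4),
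$$\tfrac12\le\mathbb P_N[vf_j]\le\|v/M\|_{N,2}\|f_jM\|_{N,2},$$
so $\|v/M\|_{N,2}\ge c$. Thus $\mathbb P_N\mathbb E[T^2\mid\mathcal G]\asymp\eta^{-3}$. Subtracting $\|\bar T\|_{N,2}^2\le C\rho^2$ preserves this order.

Finally,
$$\mathbb E[|X|^3\mid\mathcal G]\le8|v|^3\int|g'|^3R/\pi_A^2\le C|vM|^3\eta^{-5},$$
which gives the bound on $\Lambda$. ∎

### E.2 Sub-exponential Features

Take $A=\hat A$, which depends only on $\mathcal D_1$ and $\mathcal D_2$. Condition on these folds, on the event of Appendix D.1. By (8) and (10), $\|b\|_\circ\le C\rho$. Since $\eta=1$ in SL, both $\int|b|$ and $\eta^{-1}\int_J|b|$ are at most $C\rho$ in either setting.

We have $\|\mu'\|_2=\|V\alpha\|_2\le C$. So, for fixed $u$ and under the marginal law of $x$,
$$\|\langle y,f-\mu(u)\rangle\|_{L^p}\le Cp\|y\|_2 .$$
Minkowski's inequality, Theorem 6.4 and $\|\alpha\|_2\le KH$ now give
$$\|G\|_{L^p}\le Cp\rho,\qquad\Big\|\int|Z|\Big\|_{L^p}\le CpH\qquad(p\ge1).$$
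For small $H_0$ and $c_0$, expanding the exponential gives $\mathbb EM^{24}\le2$.

By (T2), w.h.p. $\|M\|_{N,12}+\|f_j\|_{N,12}\le C$ and $\|G\|_{N,12}\le C\rho$. Since $\|v\|_{N,4}\le C_3$, Hölder's inequality verifies the remaining hypotheses of Lemma E.1.

### E.3 Bounded Features

Now $\hat\alpha$ depends on the times in $\mathcal D_3$, so we apply Lemma E.1 to $A=\alpha$. Its hypotheses hold because $\Delta=0$, $\int|b|\le C\lambda$, $G\le C\lambda$, $M\le C$ and $\|v\|_{N,3}^3\le\tau\|v\|_{N,2}^2$.

To pass from $\alpha$ to $\hat\alpha$, let
$$d_i=\sup_u|\langle\hat\alpha-\alpha,\tilde f(u,x_i)\rangle|\le Cs\lambda .$$
Along $a=\alpha+r(\hat\alpha-\alpha)$, $r\in[0,1]$, the densities $\pi_a(\cdot\mid x_i)$ form an exponential family in $r$ whose statistic is bounded by $d_i$. Hence
$$|\log\pi_a|\le C,\qquad|\partial_r\log\pi_a|\le2d_i,\qquad|\partial_r^2\log\pi_a|\le d_i^2 .$$
Taylor's theorem gives $|T_i(\hat\alpha)-T_i(\alpha)|\le C|v_i|d_i$ and
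$$|T_i(\hat\alpha)-T_i(\alpha)-\langle\nabla T_i(\alpha),\hat\alpha-\alpha\rangle|\le C|v_i|d_i^2 .$$

The coordinates of $\nabla\log\pi_\alpha$ are bounded, $\partial_u\nabla\log\pi_\alpha=\tilde f$, and $R=1+O(\lambda)$. Therefore, coordinatewise,
$$\mathbb E[\nabla T_i(\alpha)\mid\mathcal G]=-v_i\int g'R\,\nabla\log\pi_\alpha=v_i\Big(f(x_i)-\int g\hat\mu\Big)+O(\lambda|v_i|).$$
By (4) and (T3), $\|\mathbb P_N\nabla T(\alpha)-e_j\|_\infty\le C\lambda$ w.h.p. Using (5), we conclude that
$$|\Psi(\hat\alpha)-\Psi(\alpha)|\le C\lambda\|\hat\alpha-\alpha\|_1+C\,\mathbb P_N[|v|d^2]\le C\rho^2,$$
and $\|T(\hat\alpha)-T(\alpha)\|_{N,2}\le Cs\lambda$.

### E.4 Proof of Theorems 6.5 and 6.6 and Corollary 6.7

In all three settings we have shown that, w.h.p., $\sigma^2\asymp\eta^{-3}$, $\Lambda\le r_1:=C\tau/\sqrt{N\eta}$, and
$$|H(\tilde\psi-\psi)+\mathbb P_NX|\le C\rho^2,\qquad\|T(\hat A)-X\|_{N,2}\le Cs\lambda\le C\sqrt N\rho^2.\tag{12}$$

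Apply (T4) given $\mathcal G$. The variable $W=-\sqrt N\,\mathbb P_NX/\|X\|_{N,2}$ is within Kolmogorov distance $Cr_1$ of $N(0,1)$. Outside an event of probability $Cr_1$, (12) holds and $\|X\|_{N,2}\asymp\eta^{-3/2}$. There,
$$\frac{\tilde\psi-\psi}{\widehat{\rm se}}=\frac{W+a}{1+a'},\qquad|a|,|a'|\le r_2:=C\sqrt{N\eta^3}\,\rho^2 .$$

We may assume $r_2\le1/2$, since otherwise the bounds are trivial. Then $\widehat{\rm se}\asymp(H^2N\eta^3)^{-1/2}\asymp(nh^3)^{-1/2}$ on that event. Also
$$\sup_z|\Phi(z\pm r_2(1+|z|))-\Phi(z)|\le Cr_2,$$
so $d_{\rm K}\le C(r_1+r_2)$. Substituting $N\asymp nH$ and $\eta=h/H$ proves both theorems.

For the corollary, substitute the values of $h$ and $H$. The second term of Theorem 6.6 is then at most the first. Since $g$ reproduces polynomials of degree below $m$, Taylor's theorem gives
$$|\psi-\partial_t\theta_j(t_0)|\le Kh^{\beta-1}\int|g|,\tag{13}$$
and the claims about the interval follow. ∎

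## F Proof of Theorem 6.8

### F.1 Upper Bound

In SH, take $h=n^{-1/(2\beta+1)}$. By (12), (13) and Chebyshev's inequality given $\mathcal G$, the interval $\tilde\psi\pm CR_n$ has coverage at least $0.95$ for large $n$. The same argument applies in SL, where there is no smoothing bias.

### F.2 The Ising Family

Let $d=\lfloor(k-1)/2\rfloor$. Take spins $x_0,\dots,x_d\in\{\pm1\}$, the uniform base measure $\nu$, and the features $x_0$, $x_l$ and $x_0x_l$ for $1\le l\le d$. If $k$ is even, add one more spin as a feature. The target is the derivative of the coefficient $\theta_0$ of $x_0$. Let $P_0$ be the law of the sample when $\theta\equiv0$.

Under $\nu$ the features are centered and orthonormal. Khintchine's inequality, applied given $x_0$, shows that $\|\langle y,f\rangle\|_{L^p(\nu)}\le C\sqrt p\|y\|_2$. For $\|\theta(t)\|_2\le1$, it follows that
$$\|dq_t/d\nu-1\|_{L^2(\nu)}\le C\|\theta(t)\|_2 .$$
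By Cauchy–Schwarz, whenever $\sup_t\|\theta(t)\|_2$ is small, the moment bounds of Assumption 6.2 hold with an absolute constant and $V(t)\succeq I/2$. All paths below have this property, because we take the constant $c_2>0$ in them small.

Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)$, with $|\varphi|\le1$ and $\varphi(0)<0<\varphi'(0)$.

### F.3 One Changing Coordinate

In SH, take $\theta_0(t)=c_2h^\beta\varphi((t-t_0)/h)$ with $h=n^{-1/(2\beta+1)}$. In SL, take $\theta_0(t)=c_2t/\sqrt n$. Set all other coordinates to zero.

The Kullback–Leibler divergence from $P_0$ is at most $n\int\theta_0^2\,dt\le c_2^2$. The target has the order of the first term of $R_n$. That term dominates when $s\le2$, so we assume $s\ge3$ from now on.

### F.4 A Sparse Mixture

Let $r=\lfloor(s-1)/2\rfloor\ge s/4$. Let $H'=H$ in SH and $H'=1$ otherwise, and put $\epsilon^2=c_2\ell/(nH')$. Take functions $a(t),b(t)$ that are bounded by $\epsilon$ and vanish outside an interval of length $H'$.

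For a set $U\subset\{1,\dots,d\}$ of size $r$, define
$$q_t^U\propto\exp\Big\{\theta_0^\circ x_0+\sum_{l\in U}(a+bx_0)x_l\Big\},\qquad\theta_0^\circ=-\frac r2\log\frac{\cosh(a+b)}{\cosh(a-b)} .$$
This choice of $\theta_0^\circ$ makes $x_0$ uniform, so
$$\frac{dq_t^U}{d\nu}=\prod_{l\in U}\{1+x_l\tanh(a+bx_0)\}.$$

Let $P^\circ$ be the mixture of the sample laws over a uniformly chosen $U$. For two sets with overlap $O=|U\cap U'|$, the inner product of the one-observation likelihood ratios under $P_0$ is
$$\mathbb E_{t,x_0}\{1+\tanh^2(a+bx_0)\}^O\le1+8H'\epsilon^2O,$$
because $4r\epsilon^2\le1$.

For independent uniform $U,U'$ and $z\ge0$, expanding the product gives $\mathbb E(1+z)^O\le(1+zr/d)^r$. Since $\ell=\log k$, taking $8c_2\le(1-2\gamma)/2$ yields
$$\chi^2(P^\circ,P_0)\le\mathbb Ek^{8c_2O}-1\le\exp(r^2k^{8c_2}/d)-1\le Ck^{-(1-2\gamma)/2}.$$
Hence
$${\rm TV}(P^\circ,P_0)\le Ck^{-(1-2\gamma)/4}.\tag{14}$$

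*Hölder paths.* Take $a=b=\epsilon\varphi((t-t_0)/H)$ and $P_1=P^\circ$. Here $\sqrt{2r}\,\epsilon\le\sqrt{c_2}H^\beta$. Also, $\theta_0^\circ=-\frac r2\log\cosh2a$ is $r\epsilon^2$ times a function of $(t-t_0)/H$ whose derivatives of each order are bounded uniformly in $\epsilon\le1$. So Assumption 6.3 holds for small $c_2$, and only $2r+1\le s$ coordinates vary. For every $U$, the target is
$$\psi_1=-r\tanh(2a(t_0))\,a'(t_0)\asymp r\epsilon^2/H\asymp(s\ell/n)^{\frac{2\beta-1}{2\beta+1}} .$$

*Linear paths.* Take $a=-\epsilon t$ and $b=\epsilon$. Since $|\log\cosh z-z^2/2|\le z^4/12$, we have $\theta_0^\circ=r\epsilon^2t+O(r\epsilon^4)$. Replace $\theta_0^\circ$ by $r\epsilon^2t$, and call the resulting mixture $P_1$. Its paths are exactly linear, with target
$$\psi_1=r\epsilon^2\asymp s\ell/n .$$
The replacement gives $x_0$ a mean of order $r\epsilon^4$ and leaves the law of the other spins given $(t,x_0)$ unchanged. By Pinsker's inequality,
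$${\rm TV}(P_1,P^\circ)\le C\sqrt n\,r\epsilon^4\le Cs\ell^2/n^{3/2}.\tag{15}$$
These paths have $\|\partial_t\theta\|_2\le C\sqrt{c_2}$, as SL requires. If $s\ell\le\sqrt n$, then also $\|\partial_t\theta\|_1=r\epsilon+r\epsilon^2\le2$, so they belong to BL.

### F.5 Conclusion

For (a), each alternative in F.3 and F.4 is within total variation distance $0.1$ of $P_0$ when $n$ is large. Under $P_0$, a valid interval therefore contains both $0$ and the alternative's target with probability at least $0.8$. Its expected length is thus at least a constant times each term of $R_n$.

For (b), let $\check\psi$ be the estimator and let $\varrho$ be the supremum in the statement. Then
$$P_0(\check\psi\le0)\ge\tfrac12-\varrho,\qquad P_1(\check\psi\le0)\le\Phi(-\sqrt n\,\psi_1/L)+\varrho .$$
Subtracting gives
$$2\varrho\ge\tfrac12-\Phi(-\sqrt n\,\psi_1/L)-{\rm TV}(P_0,P_1).$$
The first difference is at least $c_Ls\ell/\sqrt n$. The bound (15) is smaller than this by a factor of order $\ell/n$, and (14) completes the proof. ∎
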